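# A Square-Root Rule for Cooperation under Strong Selection on Graphs with Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Players on a $k$-regular network play prisoner's dilemma with benefit $b$ and cost $c$. Each player revises its action by copying a neighbor chosen with probability proportional to $e^{\beta\cdot\text{payoff}}$. In the weak selection limit $\beta\to0$, the critical value of $b/c$ on large regular graphs is known to be $k$.

We find the exact threshold for the survival of cooperation under strong selection. On the $k$-regular tree with $k\ge 11$, it is
$$r_k=\max_{j=0,1,2,\dots}\frac{2k(j+2)}{4(k-1)+j(j+1)}=\frac{\sqrt k}{2}+O(1).$$
For all large $\beta$, a finite group of cooperators survives with positive probability if $b/c>r_k$, and dies out if $b/c<r_k$. When $k$ is large, no value of $\beta$ allows survival at or below $r_k$.

For $b/c>r_k$ and large $\beta$, cooperation also spreads and persists on every $k$-regular graph of sufficiently large girth. If in addition $b/c<k/2$, cooperators and defectors coexist for an exponentially long time on random regular graphs of large girth.

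## 1 Introduction

In prisoner's dilemma, a cooperator pays $c$ to give its opponent $b$, and a defector does nothing. Defection is dominant. Even so, simulations going back to Nowak and May [19] show that cooperators can persist when players sit on a network and imitate successful neighbors. The basic quantitative question is how large $b/c$ must be.

The best-known answer is the rule $b/c>k$ of Ohtsuki et al. [20], where $k$ is the degree. Manshadi and Saberi [16] proved that $b/c>k^2/(k-1)$ favors cooperation on large regular graphs of girth at least 7, for a linearized dynamics whose selection strength vanishes with the population size. Chen [6] proved the sharp rule on all large regular graphs. Cox, Durrett and Perkins [7] proved it on lattices of dimension at least three, and Allen et al. [1] extended it to weighted graphs. All these results concern weak selection, where the dynamics is a small perturbation of the voter model.

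Much less is known when payoffs strongly affect behavior. Exact results are available for special graphs such as cycles and stars [3, 17, 21], and there are sufficient conditions on lattices [10]. The survey [23] describes the present state of the theory.

In this paper, we solve the strong selection problem on the tree, which is the local limit of the graphs studied in [16]. We use death-birth updating with exponential fitness, and we ask whether a finite group of cooperators can survive. For $k\ge11$ we show that *the threshold is an explicit number $r_k\sim\sqrt k/2$*. For example, $r_{100}\approx5.42$ and $r_{1000}\approx16.2$. For large $k$ we show more: *cooperation can survive at some selection strength if and only if $b/c>r_k$*. We then transfer these results to finite graphs of large girth.

The proofs do not use the voter model. Under strong selection, cooperators form long-lived stars, and $r_k$ is the point at which building a new star is as hard as destroying an old one. The main obstacle to survival is that one defection can run through a large cluster far faster than the cluster grows. We show that such an attack has a fixed chance of cutting off a small piece of the cluster, and that this piece more than replaces the loss. For extinction we construct a Lyapunov function that, for large $k$, works from nearly neutral to arbitrarily strong selection.

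Several ingredients come from earlier work. Measuring rare transitions by their resistance is standard in the theory of stochastic stability [11, 14, 24], and was applied to altruism on the cycle in [9]. The picture of nucleation and growth comes from metastability [8]. Long-lived stars appear in the study of the contact process [22], and our passage to finite graphs adapts an idea used for that process in [15, 18].

## 2 Problem Definition and Preliminaries

Let $G$ be a $k$-regular graph, either finite or the infinite tree $\mathbb T_k$. We assume $k\ge11$ and $b>c>0$. Write $X_x=1$ if node $x$ cooperates and $X_x=0$ if it defects. The number of cooperators at time $t$ is $N_t$. The payoff of $x$ is
$$u_x=-kcX_x+b\sum_{y\sim x}X_y .$$

**Logit imitation.** Each node has an independent Poisson clock of rate one. When the clock of $x$ rings, $x$ copies a neighbor $y$ chosen with probability proportional to $e^{\beta u_y}$. The parameter $\beta>0$ is the selection strength.

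Put
$$d=k-1,\qquad \lambda=e^{\beta b},\qquad a=kc/b,\qquad \Delta=d-a .$$
The *score* of $y$, as seen from its neighbor $x$, is
$$\sigma_x(y)=\#\{z\sim y:\ z\ne x,\ X_z=1\}-aX_y .$$
A defector scores at least $0$ and a cooperator scores at most $\Delta$. The action of $x$ contributes equally to the payoffs of all its neighbors. Hence $x$ cooperates after an update with probability
$$p_x=\frac{\sum_{y\sim x}X_y\lambda^{\sigma_x(y)}}{\sum_{y\sim x}\lambda^{\sigma_x(y)}} .$$
We attach to each ring an independent uniform mark in $[0,1]$, and let $x$ cooperate if the mark is below $p_x$. The generator is denoted by $\mathcal L$.

A *flip* is a change of action. Its *resistance* is the highest score among all neighbors, minus the highest score among neighbors playing the new action. The resistance is infinite if no neighbor plays that action. At an update, a flip of resistance $r$ has probability between $\lambda^{-r}/k$ and $k\lambda^{-r}$. This gives the following fact.

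**Steering.** Fix a sequence of $n$ flips of zero resistance, and a finite set $W$ containing all nodes within distance two of them. With probability bounded below in terms of $k$, $n$ and $|W|$ only, these flips occur in order during the next unit of time and no other clock rings in $W$.

Define $\Gamma(a)=\sum_{i\ge1}(a-i)_+$. Let $a_k$ be the unique solution of
$$\Gamma(a_k)=2(d-a_k),\qquad\text{and put}\qquad r_k=k/a_k. \tag{2.1}$$
Since $\Gamma(a)=\max_{j\ge0}\,[ja-j(j+1)/2]$, we have
$$a_k=\min_{j\ge0}\frac{4d+j(j+1)}{2(j+2)},$$
which gives the formula in the abstract. Taking $j=3$ shows that $a_k\le k/2$, and $\Gamma(4)=6$ shows that $a_k\ge4$. From $a(a-1)/2\le\Gamma(a)\le a(a-1)/2+1/8$ we get $a_k\le2\sqrt k$ and $a_k=2\sqrt k-3/2+o(1)$.

We orient $\mathbb T_k$ toward an end, so that each node has one parent and $d$ children. A node is not counted among its own descendants. The *subtree* of $v$ consists of $v$ and its descendants.

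## 3 Main Theorem

In the statements below, "large $\beta$" means $\beta\ge\beta_0(k,b,c)$.

**Theorem 3.1.** *Let $k\ge11$, and run logit imitation on $\mathbb T_k$ from a finite nonempty set of cooperators.*

1. *If $b/c>r_k$ and $\beta$ is large, then with positive probability $N_t>0$ for all $t$.*
2. *If $b/c<r_k$ and $\beta$ is large, then cooperation dies out in finite expected time.*
3. *There is an absolute constant $k_0$ such that, if $k\ge k_0$ and $b/c\le r_k$, then cooperation dies out in finite expected time for every $\beta>0$.*

**Theorem 3.2.** *Let $k\ge11$, let $b/c>r_k$, and let $\beta$ be large. There are constants $\alpha>0$ and $g_0$, depending on $k,b,c,\beta$, with the following property. Let $G$ be a finite $k$-regular graph of girth $g\ge g_0$, and put $m=e^{\alpha g}$.*

1. *From any nonempty set of cooperators, $N_t\ge m$ at some time with probability at least $\alpha$.*
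2. *If $N_0\ge m$, then $N_t\ge\alpha m$ for all $t\le e^{\alpha m}$, with probability at least $1-e^{-\alpha m}$.*

*If $G$ is uniform among the $k$-regular graphs on $n$ nodes with girth at least $g_0$, then with probability tending to one it satisfies both statements with $m=\alpha n$. If also $b/c<k/2$, all of this holds for defectors as well.*

*In contrast, under the hypotheses of part 2 or part 3 of Theorem 3.1, start from two adjacent cooperators on any $k$-regular graph of girth $g$. Then $\mathbb P(N_t>0)\le C/t+C/g$, where $C=C(k,b,c,\beta)$.*

Thus for $r_k<b/c<k/2$ and large $\beta$, an evenly divided population on such a random graph keeps both actions at positive density for an exponentially long time.

Here is the intuition behind (2.1). Call a cooperator a hub if all its neighbors cooperate, and consider a connected set of hubs surrounded by cooperating leaves. To become a hub, a leaf must convert its outer neighbors one at a time. The $i$th conversion has resistance $(a-i)_+$, so new hubs appear at a rate of order $\lambda^{-\Gamma(a)}$.

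A hub can be destroyed in two steps: one of its leaves defects, and then the hub copies that leaf. Each step passes over a neighbor of score $\Delta$, so this happens at a rate of order $\lambda^{-2\Delta}$. The two rates balance when $a^2/2\approx2k$.

**Main Proof Ideas:**

The dynamics is not monotone, so we need a growth estimate that holds whatever happens elsewhere. A *seed* at $v$ is a prescribed pattern on the subtree of $v$ in which the cooperators form a finite connected set containing $v$. The pattern may also require that the parent of $v$ cooperates.

**Claim 3.3.** *Let $b/c>r_k$ and let $\beta$ be large. There are a choice of seed and constants $\rho>1$, $T_1$, $R_1$ with the following property. From any configuration on $\mathbb T_k$ with a seed at $v$, one can select new seeds, at stopping times at most $T_1$, whose expected number is at least $\rho$. They are rooted at descendants of $v$ within distance $R_1$, and their subtrees are disjoint. If $b/c<k/2$, the same holds with the two actions exchanged.*

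The claim is proved in Section 4. In Section 5 we deduce that a small population doubles.

**Lemma 3.4.** *Let $b/c>r_k$ and let $\beta$ be large. There are constants $T,L,\alpha_1>0$ with the following property. Suppose that $G$ has girth greater than $2L+1$, and that*
$$\text{every set } W \text{ of at most } k^{L+1}m \text{ nodes spans at most } \left(1+\tfrac12k^{-L-1}\right)|W| \text{ edges.}\tag{3.1}$$
*If $1\le N_0\le m$, then $N_t$ reaches $2N_0$ by time $T$ with probability at least $1-e^{-\alpha_1N_0}$. If $b/c<k/2$, the same holds for defectors.*

The opposite direction is proved in Section 6.

**Lemma 3.5.** *Under the hypotheses of part 2 or part 3 of Theorem 3.1, $\mathbb E\int_0^\infty N_t\,dt<\infty$.*

*Proof of Theorems 3.1 and 3.2.* The tree satisfies (3.1) for every $m$. Hence $N_t$ is unbounded with probability at least $\prod_{i\ge0}(1-e^{-\alpha_12^i})>0$. Since $N_t$ increases at rate at most $kN_t$, there is no explosion, and part 1 of Theorem 3.1 follows. Parts 2 and 3 follow from Lemma 3.5.

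A graph of girth at least $g$ and average degree at least $D\ge2$ has at least $(D-1)^{g/2-1}$ nodes [2]. This gives (3.1) for $m\le 2e^{\alpha g}$, when $\alpha$ is small and $g$ is large.

For each $\eta>0$ there is $\alpha'>0$ such that, with probability tending to one, every set $W$ of at most $\alpha'n$ nodes in a random $k$-regular graph spans at most $(1+\eta)|W|$ edges [12, Theorem 4.16]. The probability of girth at least $g_0$ has a positive limit [4]. So in the random case (3.1) holds for $m\le2\alpha n$, when $\alpha$ is small.

In both cases, repeated doubling proves statement 1. For statement 2, round $m$ down to an even integer. Each of the following fails with probability $e^{-\Omega(m)}$:

- Starting from $m/2$ cooperators, their number returns to $m$ within time $T$.
- During that time, at least $e^{-T}m/4$ of these cooperators do not update.
- Starting from at least $m$ cooperators, more than $m/2$ of them do not update for time $1/2$.

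A union bound over $2e^{\alpha m}+1$ such excursions proves statement 2 when $\alpha$ is small. The same arguments apply to defectors.

For the last assertion, couple the processes on $G$ and on $\mathbb T_k$ until a cooperator gets to distance $\lfloor g/2\rfloor-5$ from the initial pair. This requires at least that many flips to cooperation. On the tree, the expected number of such flips is at most $k\,\mathbb E\int N_t\,dt$. Now apply Lemma 3.5 and Markov's inequality. ∎

## 4 Proof of Claim 3.3

In this section $k$ and $a$ are fixed and $\lambda\to\infty$. We start with two easy cases. In both, a large cutoff $T_1$ changes the expectation by an arbitrarily small amount.

**Defectors, when $a>2$.** A seed is a defector $v$ all of whose descendants cooperate. Consider the first two children to ring before $v$ does. Each sees $v$ with score at least $d-2>\Delta$, so it becomes a seed with probability $1-o(1)$. The expected number of new seeds tends to $(2d-1)/(d+1)>1$.

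**Cooperators, when $a\le1$.** A seed is a cooperator $v$ with a cooperating parent and no cooperating descendant. An updating child copies $v$ with probability at least $1/k$. So with probability at least $(k-1)/(3k-1)$, some child becomes a seed before $v$ or its parent rings.

Each of the other $k-2$ children then rings before these three nodes with probability $1/4$. If it does, it becomes a seed with probability $1-o(1)$. The expected number of new seeds is therefore at least
$$\frac{k-1}{3k-1}\cdot\frac{k+2}{4}-o(1),$$
and the leading term exceeds $1$ for $k\ge11$.

From now on $1<a<a_k$. Write $\Gamma=\Gamma(a)$ and $\nu=\lceil a\rceil-1$. Then
$$\Gamma=\sum_{i=1}^{\nu}(a-i)<2\Delta,\qquad \Delta>a-1. \tag{4.1}$$

### 4.1 Colonies and Rounds

A *colony* is a node $v$ together with a finite connected set $S$ of nodes, called *hubs*. It is of one of two kinds.

- **Attached:** $S$ lies in the subtree of $v$, and contains $v$ and all its descendants within distance two. The node $v$ cooperates, and its clock is switched off.
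- **Detached:** $S$ consists of at least two descendants of $v$, all at distance at least five from $v$.

A *leaf* is a descendant of $v$ that is adjacent to $S$ but not in $S$. The colony is *clean* if the cooperating descendants of $v$ are exactly those that are hubs or leaves. The rest of the configuration is arbitrary. In this subsection, only flips of descendants of $v$ are counted.

A *hole* is a defecting leaf. A *stray* is a cooperating descendant of $v$ that is neither a hub nor a leaf. Holes and strays are called *faults*.

The *sources* are the leaves and, in the detached case, $v$. Each source has $d$ *outer neighbors*: those outside $S$ for a leaf, and the children for $v$. Outer neighbors of different sources are distinct and nonadjacent. Also,
$$\text{a non-hub in the subtree of } v \text{ has at most one cooperating neighbor that is not a stray.}\tag{4.2}$$

A *round* starts from a clean colony at time $0$. It ends at the first of the following events.

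- **Error:** the total resistance of the flips in the round exceeds $\Gamma$. This takes precedence over the other two events.
- **Conversion of a source:** all its outer neighbors cooperate.
- **Idle ending:** the colony is clean at a time $t\ge1$.

**Lemma 4.1.** *The following hold in a round as long as no error has occurred.*

1. *No hub flips.*
2. *While all faults are outer neighbors of a source $y$, every flip other than at an outer neighbor of $y$ has positive resistance.*
3. *If the number of faults reaches $\nu$, then all flips in the round are at outer neighbors of a single source.*
4. *At any time, some sequence of at most $k$ flips of zero resistance leads to a clean colony or to a conversion.*

*Proof.* Consider the situation in statement 2, with no hub having flipped. A hub other than $v$ has only cooperating neighbors, so it cannot flip. A leaf sees its hub with score $\Delta>0$ and its defecting neighbors with score $0$. A defector that is not an outer neighbor of $y$ has a defecting neighbor, and it sees every cooperator with score at most $1-a<0$. So statement 2 holds until a hub flips.

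Now suppose that no hub has flipped and that there are $n\le\nu-1$ faults. We bound the resistances of three kinds of flip.

*A new stray* has resistance at least $a-1-n$. Indeed, by (4.2), the flipping node has a defecting neighbor, and its cooperating neighbors score at most $n+1-a$. Equality requires a cooperating neighbor that is adjacent to all $n$ faults, all of them strays. Such a neighbor is not itself a stray, so it is a source.

*A new hole* has resistance at least $\Delta-n$. Its hub scores at least $\Delta$ minus the number of holes, while its defecting neighbors score at most the number of strays. This bound exceeds the previous one by $\Delta-a+1>0$.

*A flip of a hub $x$* requires a hole adjacent to $x$. The node $x$ then has a neighboring hub other than $v$, and that hub is not adjacent to this hole. The same count gives resistance at least $\Delta-(n-1)$.

Suppose that a hub flips before the number of faults reaches $\nu$. Let $\bar n\le\nu-1$ be the largest number of faults so far. The count has stepped from $i-1$ to $i$ for each $i\le\bar n$, and some upward step has created a hole. The total resistance is therefore at least
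$$\sum_{i=1}^{\bar n}(a-i)+(\Delta-a+1)+(\Delta-\bar n+1)=2\Delta+\sum_{i=2}^{\bar n}(a-i-1)\ge2\Delta>\Gamma .$$
This is an error.

Suppose instead that the count reaches $\nu$ without an error. One upward step at each level already uses resistance $\Gamma$. Hence there were no other flips, and equality held at every step. So all the faults are outer neighbors of one source. Every later flip before an error has zero resistance, and statement 2 confines it to the same outer neighbors. This proves statements 1, 2 and 3.

For statement 4, first suppose there are $n\le\nu-1$ faults. A stray has a defecting neighbor and sees cooperators with score at most $n-a<0$. So the strays can be removed at zero resistance. A hole then sees its hub with score at least $\Delta-n>0$ and its other neighbors with score $0$, so the holes can be filled.

Otherwise, all faults are outer neighbors of one source $y$. The other neighbors of these outer neighbors defect and score $0$. If $y$ cooperates and has positive score as seen from a stray, we convert its remaining outer neighbors. If not, we remove the strays one by one. ∎

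In particular, when a round ends with the conversion of a leaf $y$, the configuration is clean for the hub set $S\cup\{y\}$.

**Lemma 4.2.** *There is $q=q(\lambda)\to0$ such that the following hold uniformly over colonies of bounded size and over the rest of the configuration. A round has bounded mean duration. It ends in an error with probability $o(q)$, and in the conversion of a given leaf with probability $(1+o(1))q$. In the detached case, it ends in the conversion of $v$ with probability at most $q$.*

*Proof.* By Lemma 4.1(4) and steering, the duration has an exponential tail, uniformly in $\lambda$. Put $t_\lambda=\log^2\lambda$. The probability that the round lasts longer than $t_\lambda$ decays faster than every power of $\lambda$.

At any time before the round ends, only boundedly many flips are possible. Resistances take finitely many values. So an error requires one of boundedly many sequences of positive resistances, each of bounded length and with sum at least $\Gamma+\eta$ for a fixed $\eta>0$. Flips of resistances $r_1,\dots,r_n$ occur in this order before time $t_\lambda$ with probability at most $(Ct_\lambda)^n\lambda^{-\sum r_i}$. Thus an error has probability $o(\lambda^{-\Gamma})$.

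For a source $y$, run an auxiliary process on its outer neighbors, using their clocks and marks. Initially they all defect. An updating node, when $i-1$ of the others cooperate, cooperates with probability
$$w_i=\frac{\lambda^{i-a}}{\lambda^{i-a}+d}.$$
Say that this process *succeeds* if all $d$ nodes cooperate before the first time $t\ge1$ at which none does. Let $q$ be the probability of success. Since $w_1\to0$, we have $q\to0$. Converting the nodes in succession shows that $q=\Omega(\lambda^{-\Gamma})$. The time to success or failure has an exponential tail, as above.

As long as only outer neighbors of $y$ flip, the true probabilities equal $w_i$ if $y$ is a leaf, and are at most $w_i$ if $y=v$. The numbers $w_i$ increase with $i$. By Lemma 4.1(3), conversion of $y$ therefore implies success. This proves both upper bounds.

Conversely, let $y$ be a leaf. The auxiliary process succeeds by time $t_\lambda$ with probability $q-o(q)$. By Lemma 4.1(2), a first flip elsewhere needs a mark within $k\lambda^{-\eta'}$ of $0$ or $1$, where $\eta'$ is the least positive resistance. This mark must occur at one of a fixed bounded set of other nodes. The occurrence of such a mark by time $t_\lambda$ has probability $o(1)$ and is independent of the auxiliary process. If there is no such mark, success yields either the conversion of $y$ or an error. ∎

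### 4.2 The Growth of a Colony

In the *ideal process*, each leaf of $S$ joins $S$ at rate one. Fix $\tau$ and a finite sequence of additions. In the detached case, we allow only sequences that do not add the unique leaf that is an ancestor of $S$. Let $\pi$ be the probability that the ideal process makes exactly these additions by time $\tau$.

Consider the event that the first $\lfloor\tau/q\rfloor$ rounds consist of these conversions and of idle rounds, and take total time at most $\lambda/q$. Apply Lemma 4.2 to each round and sum over the positions of the conversions. This gives a Riemann sum for $\pi$, and Markov's inequality handles the total time. The probability of the event is thus at least
$$\pi-o(1)\quad\text{(attached)},\qquad e^{-\tau}\pi-o(1)\quad\text{(detached)}.\tag{4.3}$$
The factor $e^{-\tau}$ accounts for avoiding the conversion of $v$.

Let $Q$ be a finite rooted tree in which each node has at most $d$ children. A *copy* of $Q$ is a node whose subtree meets $S$ in a rooted tree isomorphic to $Q$. Distinct copies of $Q$ have disjoint subtrees. A *tail* is a copy of the path with seven nodes, rooted at an endpoint.

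In the ideal process, consider the leaves at time $t$ that are children of hubs. Each of them is a copy of $Q$ throughout $[t+1,t+2]$ with a probability $c_Q>0$, independently of the others. Their number grows at least linearly almost surely, and its mean is at least $e^{(k-2)t}$. Applying the Borel–Cantelli lemma at integer times gives the first of the following facts, and taking expectations gives the second.

- The number of copies of $Q$ tends to infinity almost surely.
- Its mean at time $\tau\ge1$ is at least $c_Qe^{(k-2)(\tau-1)}$.

By the first fact and the Markov property at a large fixed time, there is an attached hub set $S^*$ with the following property. Started from $S^*$, the ideal process has at least two tails at all times with probability at least $3/4$.

We define a *seed* to be the clean configuration of an attached colony with hub set isomorphic to $S^*$. Every copy of $S^*$ in a clean colony is then the root of a seed.

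**Lemma 4.3.** *For every $A$ there are $\tau_2$ and $n_2$ such that the following holds for large $\lambda$. Start from a clean detached colony with two hubs. After $\lfloor\tau_2/q\rfloor$ rounds, one can select seeds with disjoint subtrees whose expected number is at least $A$. The selection uses only outcomes with at most $n_2$ hubs and total time at most $\lambda/q$.*

*Proof.* In the ideal process, the leaf above $S$ is not added by time $\tau$ with probability $e^{-\tau}$, independently of the growth below. Multiply the number of copies of $S^*$ by $e^{-\tau}\pi$ and sum over the allowed sequences. The result is at least
$$c_{S^*}\,e^{(k-2)(\tau-1)}e^{-2\tau},$$
which tends to infinity. Choose $\tau_2$ and finitely many sequences for which the sum exceeds $2A$, and apply (4.3). ∎

### 4.3 Surviving an Attack

Start from a seed at $v$. Choose $\tau_1$ and $n_1$ so that, with probability at least $2/3$, the ideal process on $[0,\tau_1]$ always has at least two tails, has at most $n_1$ hubs, and ends with at least eight copies of $S^*$. By (4.3), the process with the clock of $v$ switched off follows such a sequence within time $\lambda/q$ with probability at least $1/2$.

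The true process agrees with this one until the first time $\zeta$ at which $v$ defects. So one of the following cases has probability at least $1/4$.

**Case 1: such a sequence is completed before $\zeta$ and within time $\lambda/q$.** We select the eight seeds.

**Case 2: $\zeta\le\lambda/q$ occurs during these rounds, before any error, while $S$ has at least two tails and at most $n_1$ nodes.** We describe a bounded sequence of flips of zero resistance that creates a detached colony.

First apply Lemma 4.1(4). Those flips are at distance at least three from $v$, so their resistances do not depend on $X_v$. They add at most one hub, so a tail remains. Let $v=x_0,x_1,\dots,x_n$ be the downward path whose last seven nodes form this tail.

Next flip $x_1,\dots,x_{n-2}$ to defection, in this order. When $x_i$ updates, its parent defects and has $d-1$ other cooperating children. The parent therefore scores at least $d-1>\Delta$, and the flip has zero resistance.

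Then flip the leaves adjacent to $x_{n-6},\dots,x_{n-2}$. All their neighbors now defect.

Finally flip $x_{n-2}$ back to cooperation. It sees $x_{n-1}$ with score $\Delta>0$ and its other neighbors with score $0$.

The node $x_{n-6}$ and the hub set $\{x_{n-1},x_n\}$ now form a clean detached colony. By steering, this outcome has probability at least some $p_0>0$ that does not depend on $\lambda$. Apply Lemma 4.3 with $A=8/p_0$.

In either case, the conditional expected number of selected seeds is at least eight. This proves Claim 3.3 with $\rho=2$ and $T_1=2\lambda/q+1$. ∎

## 5 Proof of Lemma 3.4

We treat cooperators. The proof for defectors is identical.

First work on the tree. Suppose that $x$ cooperates and that the whole subtree of a child $u$ of $x$ defects. With probability at least some $p=p(\lambda)>0$, there is a seed at $u$ at time $1$. By Claim 3.3 and the strong Markov property, the expected number of seeds in generation $n$ is at least $p\rho^n$. They have distinct roots, and each root avoids updating for a unit of time with probability $1/e$.

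Put $T=nT_1+2$ and $R=nR_1+1$. Let $Z_x$ be the integral over $[0,T]$ of the number of cooperators in the subtree of $u$ within distance $R$ of $x$. For a large fixed $n$,
$$\mathbb E Z_x\ge p\rho^n/e\ge9T,$$
whatever the rest of the initial configuration.

Next we localize $Z_x$. Call a sequence of rings at increasing times in $[0,T]$ a *chain* if consecutive rings are at distance at most two. Let $Y_x=0$ if some chain inside the ball of radius $L$ about $x$ starts at distance at least $L-3$ from $x$ and ends within distance $R$ of $x$. Otherwise let $Y_x=Z_x$.

Then $Y_x$ is determined by the initial actions, clocks and marks in that ball. Such a chain must contain a chain of $j=\lfloor(L-3-R)/2\rfloor$ rings ending within distance $R$ of $x$, which has probability at most $k^{R+1}(2k^2T)^j/j!$. Since $Z_x\le Tk^{R+1}$, we can fix $L$ so that $\mathbb EY_x\ge8T$.

Now consider $G$. The *branch* of an edge $xu$ is the set of nodes, other than $x$, on paths of length at most $L$ that start with $xu$. We show that at least half of the cooperators have branches that contain no cooperator and are pairwise disjoint.

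Let $H$ be the graph formed by the cooperators and all paths of length at most $2L$ between two distinct cooperators. It has at most $k^{L+1}N_0$ nodes. By (3.1),
$$\sum_{z\in H}(\deg_Hz-2)\le N_0 .$$
Defectors in $H$ have degree at least two, so the cooperators have average degree at most three. Hence at least $N_0/2$ cooperators $x$ have an edge $xu$ outside $H$. Choose one such edge for each of them.

The chosen branches contain no cooperator, by the definition of $H$. If two of them met, we would get a path of length at most $2L$ between two cooperators that starts with a chosen edge. So they are disjoint.

Balls of radius $L$ in $G$ are trees. Each chosen cooperator therefore has a variable $Y_x\in[0,Tk^{R+1}]$ with mean at least $8T$, and
$$\sum_xY_x\le\int_0^TN_t\,dt .$$
These variables can be split into at most $k^{2L+1}$ classes, each consisting of independent variables. For $n$ variables in $[0,B]$ split into $\chi$ such classes, the sum falls below its mean by $t$ with probability at most $\exp(-2t^2/(\chi nB^2))$ [13]. Thus $\sum_xY_x\ge2TN_0$ with probability at least $1-e^{-\alpha_1N_0}$. On this event $N_t\ge2N_0$ for some $t\le T$. ∎

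## 6 Proof of Lemma 3.5

It suffices to consider three cases.

- **Case A:** $k$ and $a>a_k$ are fixed, and $\lambda$ is large.
- **Case B:** $k$ is large, $a\ge a_k$, and $\log\lambda\ge k^{-2}$.
- **Case C:** $k$ is large, $a\ge a_k$, and $0<\log\lambda<k^{-2}$.

We treat Cases A and B together, and leave Case C to Section 6.4. Put $s=\lfloor a_k\rfloor$ and $\gamma=k^{-1/2}$. Then $4\le s\le\min(a,k/2)$, $\gamma s\le2$ and $\gamma<1/2$. By (2.1),
$$\sum_{i=1}^s(a-i)\ge2\Delta_+,\tag{6.1}$$
and the inequality is strict in Case A.

### 6.1 Nodes with Small Load

Let $h$ be a height function that increases by one from a parent to each child. Write $z\prec v$ if $z$ is a descendant of $v$. Let $j_v$ be the number of cooperating children of $v$. Define the *load* of $v$ by
$$\ell_v=\sum_{z\prec v}\delta^v_zX_z,\qquad\delta^v_z=\gamma^{h(z)-h(v)-1}.$$
Thus $j_v\le\ell_v$. Call $v$ *light* if $\ell_v<s$.

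A cooperator $y$ has weight $\lambda^{\sigma_x(y)}\le e_y:=\lambda^{j_y+1-a}$ as seen from any neighbor $x$. If $y$ is light, then $e_y\le\lambda^{s-a}\le1$. A light node $w$ has at least $k-s\ge k/2$ defecting children, so $p_w\le\frac2k\sum_{y\sim w}X_ye_y$. If all descendants of $v$ are light, summing this bound gives
$$\sum_{w\prec v}\delta^v_wp_w\le2X_ve_v+4\gamma\sum_{y\prec v}\delta^v_yX_ye_y.\tag{6.2}$$
Here we used $\frac2k(\gamma^{-1}+d\gamma)\le4\gamma$.

Define
$$f(0)=0,\qquad f(1)=\lambda^{a-1},\qquad f(i+1)=f(i)\max\Big\{2,\frac{i\lambda^{a-i-1}}{120}\Big\}\quad(i\ge1),$$
and interpolate linearly. The function $f$ is increasing and convex, and $f(x)\ge2f(x-1)$ for $x\ge1$. Moreover,
$$F:=f(s)\ge\frac{(s-1)!}{120^{s-1}}\,\lambda^{\sum_{i=1}^s(a-i)}.\tag{6.3}$$

Put $D(x)=(1+x)f(x)$. We claim that, for an absolute constant $C_0$,
$$\lambda^{\lfloor x\rfloor+1-a}f(x+1)\le D(x)/120+C_0,\qquad0\le x<s.\tag{6.4}$$
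Let $j=\lfloor x\rfloor$. By interpolation, it suffices to prove
$$\lambda^{j+1-a}f(i+1)\le if(i)/120+C_0\qquad\text{for } i\in\{j,j+1\}.$$
For $i=0$ the left side equals $1$. For $i\ge1$ it is at most $f(i)\max\{2\lambda^{j+1-a},i/120\}$, so we are done unless $2\lambda^{j+1-a}>i/120$. This cannot happen in Case A, where $\lambda^{s-a}\to0$.

In Case B it forces $i<240$ and $\lambda^{a-j-1}<240$. Since $j+1\le240\le a/2$ for large $k$, we get $\lambda^a<240^2$. The left side is then at most $f(240)$, which is bounded by an absolute constant. This proves (6.4).

Now let $z$ and all its descendants be light, and write $D_y=D(\ell_y)$. By convexity,
$$\mathcal Lf(\ell_z)\le-\sum_{w\prec z:\,X_w=1}\big[f(\ell_z)-f(\ell_z-\delta_w^z)\big]+f(\ell_z+1)\sum_{w\prec z}\delta^z_wp_w .$$
The first sum equals $f(\ell_z)$ if $\ell_z\le1$, and is at least $\ell_zf(\ell_z)/2$ otherwise. In both cases it is at least $D_z/4$.

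Apply (6.4) at $x=\ell_z$ and at $x=\max(\ell_z,\ell_y)$. This gives
$$e_zf(\ell_z+1)\le\frac{D_z}{120}+C_0,\qquad e_yf(\ell_z+1)\le\frac{D_z+D_y}{120}+C_0 .$$
Combining these bounds with (6.2) and $\gamma\ell_z\le2$, we obtain
$$\mathcal Lf(\ell_z)\le-\frac{D_z}6+\frac1{30}\sum_{y\prec z}\gamma^{h(y)-h(z)}D_y+4C_0\sum_{y\preceq z}\gamma^{h(y)-h(z)}X_y.\tag{6.5}$$

### 6.2 Nodes with Large Load

Put $\mu=\lambda^{-\Delta_+}/k$, $\omega=(3k)^{-8}$ and $\kappa=\omega\mu^2/8$. Every cooperator with a defecting neighbor flips at rate at least $\mu$. The following function records progress along the two-step destruction of a hub:
$$\chi_v=\begin{cases}0&\text{if } X_v=1,\ j_v=d,\\ \omega\mu/4&\text{if } X_v=1,\ j_v<d,\\ (1+\ell_v)^{-8}&\text{if } X_v=0.\end{cases}$$

Suppose that $\ell_v\ge1$ and all descendants of $v$ are light. Then $\ell_v\le d+\gamma ds\le3d$, so $(1+\ell_v)^{-8}\ge\omega$. We check that $\mathcal L\chi_v\ge\omega\mu^2/4$ in each of the three states.

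- In the first state, each child has a defecting child, and so flips at rate at least $\mu$. No flip decreases $\chi_v$.
- In the second state, $v$ flips at rate at least $\mu$, and $j_v$ becomes $d$ at rate at most one. Hence $\mathcal L\chi_v\ge3\omega\mu/4-\omega\mu/4$.
- In the third state, (6.2) gives $\mathcal L\ell_v\le-(1-4\gamma\lambda^{s-a})\ell_v\le-\ell_v/2$ in both Case A and Case B. By convexity, flips of descendants contribute at least $4\ell_v(1+\ell_v)^{-9}\ge2\chi_v$ to $\mathcal L\chi_v$. The flip of $v$ contributes at least $-\chi_v$. So $\mathcal L\chi_v\ge\omega$.

Let $V_v=F(1-\chi_v/2)$, which lies in $[F/2,F]$. Under the above assumptions,
$$\mathcal LV_v\le-\kappa F.\tag{6.6}$$

### 6.3 The Lyapunov Function

Define
$$U_v=\min\{f(\ell_v),V_v\},\qquad W_v=U_v+4\sum_{z\prec v}U_z .$$
Call $v$ *saturated* if $W_v\ge2F$. We repeatedly use the fact that the drift of a minimum is at most the drift of a term that attains it.

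Let $v$ be unsaturated. Each descendant $z$ has $U_z<F/2$, so it is light and $U_z=f(\ell_z)$. If $f(\ell_v)<V_v$, then $v$ is light and (6.5) applies to it. Otherwise $f(\ell_v)\ge F/2$, so $\ell_v\ge s-1$ and (6.6) applies.

Sum these inequalities over the subtree of $v$, using $\sum_{i\ge1}\gamma^i\le1$. For $y\prec v$, the coefficient of $D_y$ is at most $-4/6+4/30<-1/2$. Therefore
$$\mathcal LW_v\le-J_v+32C_0\sum_{y\preceq v}X_y,\qquad J_v:=\min\Big\{\frac{U_v}8,\kappa F\Big\}+\frac12\sum_{z\prec v}U_z.\tag{6.7}$$

Let $\varepsilon=1/(8k^2)$, $K=1+\varepsilon$ and $H=\sum_{i\ge0}K^{-i}\le9k^2$. Define
$$\Psi=\sum_vK^{h(v)}\min\{W_v,2F\},\qquad\Lambda=\sum_vK^{h(v)}X_v,\qquad J=\sum_{v\text{ unsaturated}}K^{h(v)}J_v .$$
Only cooperators and their ancestors contribute, so these sums converge. By (6.7),
$$\mathcal L\Psi\le-J+32C_0H\Lambda.\tag{6.8}$$

We next bound the drift of $\Lambda$. Call $v$ *busy* if $j_v\ge s-1$. Suppose that neither $w$ nor any of its neighbors is busy. Then $w$ has $n_w\le k/2$ cooperating neighbors, each of score at most $-1$. Since $\lambda\ge1+k^{-2}$,
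$$p_w\le\frac{n_w}{n_w+(k-n_w)\lambda}\le\frac{n_w}k\cdot\frac2{1+\lambda}\le\frac{n_w}k\cdot\frac{1-\varepsilon}K .$$
For the remaining nodes we use $p_w\le1$. As $\sum_wK^{h(w)}n_w/k\le K\Lambda$, this yields
$$\mathcal L\Lambda\le-\varepsilon\Lambda+2k\sum_{v\text{ busy}}K^{h(v)}.\tag{6.9}$$

Put $M=\min\{f(s-1)/8,\kappa F\}$. A busy node has $U_v\ge f(s-1)$. So if it is unsaturated, then $J_v\ge M$.

The subtree of every saturated node contains a *minimal* saturated node, meaning one with no saturated descendant. For a minimal $v$ we have $\sum_{z\prec v}U_z\ge F/4$. Also $J_w\ge\kappa\sum_{z\preceq w}U_z$ for each child $w$ of $v$. Hence the values $J_w$ at these children sum to at least $M/4$. The total weight of $v$ and its ancestors is $HK^{h(v)}$. It follows that
$$\sum_{v\text{ busy}}K^{h(v)}\le(1+4H)J/M\le5HJ/M.\tag{6.10}$$

Let $B=(32C_0H+1)/\varepsilon$ and $\Phi=\Psi+B\Lambda$. By (6.8)–(6.10),
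$$\mathcal L\Phi\le-\Lambda-\Big(1-\frac{10kBH}M\Big)J .$$
Here $10kBH=O(k^7)$. On the other hand, $f(s-1)\ge2^{s-2}\lambda^{a-1}$, and (6.3) gives
$$\kappa F\ge\frac{(s-1)!}{8k^2(3k)^8\,120^{s-1}}\ \lambda^{\sum_{i=1}^s(a-i)-2\Delta_+}.$$
Now use (6.1). In Case A, both lower bounds tend to infinity with $\lambda$. In Case B, both grow faster than every power of $k$, uniformly in $a$ and $\lambda$, because $s\sim2\sqrt k$. In either case $M\ge10kBH$, and so $\mathcal L\Phi\le-\Lambda$.

Since $\Phi\ge0$, Dynkin's formula gives $\mathbb E\int_0^\infty\Lambda\,dt<\infty$. To remove the weights, fix a node $o$. Apply this bound to two ends in different branches at $o$, with $h(o)=0$ for both. Every node has nonnegative height for at least one of these ends. Thus $N_t$ is at most the sum of the two versions of $\Lambda$, which settles Cases A and B.

### 6.4 Weak Selection

Put $\theta=\log\lambda<k^{-2}$. Let $P$ be the simple random walk operator, and let $\bar u=kPX-aX$ be the vector of payoffs divided by $b$. Its entries lie in $[-k,k]$. As a function of $\theta$,
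$$p_w(0)=(PX)_w,\qquad p_w'(0)=P(X\bar u)_w-(PX)_w(P\bar u)_w .$$
The second derivative is $E[(X-EX)(\bar u-E\bar u)^2]$, where $E$ averages over the neighbor that $w$ copies. Its absolute value is at most $8k^2p_w\le16k^2(PX)_w$. Summing over $w$, we get
$$\mathcal LN\le\theta\big\langle X,(I-P^2)(kP-a)X\big\rangle+8k^2\theta^2N .$$
The first term is the drift computed in [16].

The cooperators span a forest, so $\langle X,kPX\rangle\le2N$. Also $\langle X,P^3X\rangle\ge0$. Finally, $\|PX\|^2\le N/2$, since $P$ has norm $2\sqrt{k-1}/k$ on $\ell^2(\mathbb T_k)$ (see [12]). Hence
$$\mathcal LN\le\theta N\,(2-a/2+8k^2\theta).\tag{6.11}$$
In Case C we have $a\ge22$, so $\mathcal LN\le-\theta N$. This completes the proof of Lemma 3.5. ∎

## 7 Discussion

### 7.1 Relations to Weak Selection

To first order in $\beta$, logit imitation is the dynamics of Manshadi and Saberi [16]. They remark that, for their dynamics, a ratio of about $k$ is needed even on an infinite tree. Theorem 3.1 shows that strong selection lowers this requirement to about $\sqrt k/2$.

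In particular, the strength of selection alone can reverse the outcome. If $r_k<b/c<k/4$, then cooperation on the tree dies out for small $\beta$, by (6.11), and survives with positive probability for large $\beta$.

Our criterion is survival, whereas [1, 6, 16] compare fixation probabilities. We make no claim about which action eventually fixes on a finite graph. In the coexistence regime of Theorem 3.2, a mixed population takes an exponentially long time to fix. Coexistence under imitation of the best neighbor was proved earlier on the cycle, for a different, synchronous rule [5].

### 7.2 The Constant $r_k$ in Theorem 3.1

We have $r_k=\sqrt k/2+3/8+o(1)$. Some values are:

| $k$ | 11 | 20 | 100 | 1000 |
|---|---|---|---|---|
| $r_k$ | 2.20 | 2.73 | 5.42 | 16.20 |

The formula relies on the exponential form of the fitness. The assumption $k\ge11$ was needed only for the easy case $b/c\ge k$. When $b/c<k$, the proofs work unchanged for $k\ge8$. We do not determine the threshold for $3\le k\le7$, and we have not tried to optimize $k_0$.
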